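\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\val}{\mathop{\mathrm{val}}\nolimits}
\newcommand{\Coup}{\mathbb{C}(\mu,\mu')}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\done}{\hfill$\diamond$}

\title{Eliminating Couplings from Masking Games: Constructions and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Eliminating Couplings from Masking Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The stochastic games that quantify masking fault-tolerance are infinite, because in every round a player chooses a coupling of two distributions. We ask how large an ordinary turn-based game must be to replace one such choice, exactly and in every context. For supports of sizes $2\le m\le n$, the worst-case answer is $\binom{m+n}{m}^{\Theta(1)}$ vertices.
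The upper bound holds for arbitrary real probabilities. It implies that almost-sure failing masking games reduce to ordinary games of polynomial size when the nominal distributions have bounded support, although the coupling polytopes may have exponentially many vertices.
The lower bound allows two players, cycles, arbitrary real probabilities, and either parity objectives or total rewards in games that stop under fairness. For two uniform distributions on $n\ge3$ points, $\binom{n}{\lfloor n/2\rfloor}$ probabilistic vertices are necessary and $n2^{n-1}$ are sufficient.
In contrast, $2^m n^{O(1)}$ vertices suffice to decide whether some coupling respects a relation. For $m=\lceil\log_2 n\rceil$, the Boolean choice therefore has a replacement of polynomial size, while the quantitative one in general does not.
\end{abstract}

\section{Introduction}

A fault-tolerant system is meant to hide faults from its users. When it does so completely, it is said to \emph{mask} them. Real systems mask faults only for a while, and a designer who compares two mechanisms wants to know for how long. Castro et al.~\cite{source,express} turn this question into a stochastic game between a nominal model and an implementation. A Refuter picks transitions and a Verifier matches them. The value of the game is the expected number of milestones reached before the implementation is exposed.

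These games are not ordinary finite games. Once two transitions are matched, the Verifier chooses a coupling of their target distributions, and the couplings form a continuum. The same step occurs in games for probabilistic bisimilarity distances~\cite{bacci,vBW}. Two remedies are known. The first lists the vertices of the coupling polytope. For supports of sizes $m$ and $n$ there are at most $m^{n-1}n^{m-1}$ of them~\cite{KW}, and there can be exponentially many already for $m=2$. The second, adopted in~\cite{source} to avoid this explosion, represents the polytope symbolically by a linear system. The result is small, but it is no longer a game graph. Theorems and tools for stochastic games have to be adapted to it one by one.

This leaves a basic question open. Is the explosion inherent, or can the choice of a coupling be broken into a few ordinary moves? We call a finite turn-based game that stands in for this choice a \emph{gadget}. It may depend on the two distributions, but not on the rest of the masking game, and it must preserve the value exactly. We show that, for $2\le m\le n$, the smallest gadget has
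\[
\binom{m+n}{m}^{\Theta(1)}
\]
vertices in the worst case. So the cost is polynomial exactly when the \emph{smaller} support is bounded. This asymmetry suits fault-tolerance, where the nominal model tends to be simple and the faults add many outcomes to the implementation.

The construction lets the Verifier play a coupling one binary digit at a time, remembering only the carries. Nothing forces her digits to come from a single coupling, and nothing needs to. The lower bound rests on a rigidity property: in any exact gadget, both players can be restricted to moves that keep the two marginals of the outcome fixed. A counting argument then shows that many different marginals must occur.

In summary,
(1)~we define gadgets and show that exactness is forced by masking games (Sec.~\ref{sec:gadgets});
(2)~we build acyclic one-player gadgets of size $\binom{m+n}{m}^{O(1)}$ for all distributions (Sec.~\ref{sec:upper});
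(3)~we show that a second player, rewards and parity conditions never make an exact gadget smaller, and
(4)~we prove a worst-case lower bound $\binom{m+n}{m}^{\Omega(1)}$ (Sec.~\ref{sec:lower}).
Finally, (5)~we show that Boolean and approximate gadgets can be superpolynomially smaller than exact ones (Sec.~\ref{sec:boolean}).
The lower bounds cover objectives with continuous values and pure memoryless optimal play, as made precise in Definition~\ref{def:gadget}. They concern the size of a representation, not running time. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\mu$ and $\mu'$ are probability distributions with finite supports $I$ and $J$, of sizes $m$ and $n$. We call the elements of $I$ \emph{rows} and those of $J$ \emph{columns}, and we put
\[
N=m+n,\qquad B=\binom{m+n}{m}.
\]
For a non-negative matrix $w\in\R^{I\times J}$, let $|w|$ be the sum of its entries. Its \emph{type} $\partial w=(\alpha,\beta)$ consists of the vector $\alpha$ of row sums and the vector $\beta$ of column sums. We also write $|\partial w|$ for $|w|$. The matrix $\delta_{ij}$ has a $1$ at $(i,j)$ and zeros elsewhere.

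The \emph{couplings} of $\mu$ and $\mu'$ are the non-negative matrices of type $(\mu,\mu')$. They form a polytope $\Coup$, whose vertices we call \emph{extreme couplings}. The support of an extreme coupling, seen as a bipartite graph on $I\cup J$, is a forest~\cite{KW}. For $x\in\R^{I\times J}$, let
\[
K(x)=\max_{w\in\Coup}\ip{w}{x}.
\]

A \emph{game graph} has Verifier vertices, Refuter vertices, probabilistic vertices and terminal vertices. The Verifier maximizes and the Refuter minimizes. A \emph{profile} fixes one successor at each vertex of either player, and thus defines a Markov chain. A Refuter strategy is \emph{fair} if, almost surely and against every Verifier strategy, each successor of a Refuter vertex that is visited infinitely often is itself visited infinitely often. A game \emph{stops under fairness} if a terminal vertex is reached almost surely whenever the Refuter is fair. We use two results on finite games.

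\begin{enumerate}
\item[(F1)] A game stops under fairness iff it stops against the Refuter who moves uniformly at random. In that case, for non-negative total rewards and a fair Refuter, the game is determined and both players have pure memoryless optimal strategies~\cite{cav}.
\item[(F2)] Stochastic parity games are determined, and both players have pure memoryless optimal strategies~\cite{CJH}.
\end{enumerate}
In both cases the strategies can be taken optimal from all vertices at once. To see this, apply the result at a new vertex that moves uniformly to all the others.

The \emph{masking game}~\cite{source} is played on pairs $(s,s')$ of states of two finite probabilistic transition systems, the nominal model $A$ and the implementation $A'$. The Refuter picks a transition of either system. If it is a fault of $A'$, then $A$ answers with the Dirac distribution on $s$. Otherwise the Verifier picks an equally labelled transition of the other system, and the game ends in an error if there is none. This fixes two distributions $\mu,\mu'$. The Verifier chooses $w\in\Coup$, and the next pair is drawn from $w$. Some labels of $A'$ are \emph{milestones}, and a unit of reward is earned whenever the Refuter plays one of them in $A'$. The game is \emph{almost-sure failing} if it stops under fairness.

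\begin{enumerate}
\item[(F3)] An almost-sure failing masking game with a fair Refuter is determined. Its value does not change if the Verifier is restricted to extreme couplings~\cite{source,express}.
\end{enumerate}

\section{Coupling Gadgets}\label{sec:gadgets}

In this section we say what it means to replace the choice of a coupling by a game, and we state the main theorem.

\subsection{The definition.}

If the pair $(i,j)$ has value $x_{ij}$, then the choice of a coupling has value $K(x)$. A gadget has to reproduce this function without knowing $x$. Since we want lower bounds, we make the definition generous. In particular, we only ask for correctness on the cube $Q=(0,1/2)^{I\times J}$.

\begin{definition}\label{def:gadget}
A \emph{gadget} for $(\mu,\mu')$ is a finite game graph with arbitrary real probabilities, an \emph{entry} $v_0$, and a terminal vertex for each $(i,j)\in I\times J$, called an \emph{exit}. It comes with an objective that gives each vertex $u$ a value $\val_u(x)$ for every vector $x\in Q$ of exit payoffs. For a profile $\chi$, let $\nu^\chi_u(i,j)$ be the probability of reaching exit $(i,j)$ from $u$. We require:
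\begin{enumerate}
\item[(G1)] each function $\val_u$ is continuous;
\item[(G2)] there are reals $c^\chi_u$, independent of $x$, such that for every $x\in Q$ some profile $\chi$ satisfies $\val_u(x)=c^\chi_u+\ip{\nu^\chi_u}{x}$ for all $u$.
\end{enumerate}
The gadget is \emph{exact} if $\val_{v_0}(x)=K(x)$ for all $x\in Q$. Its \emph{size} is its number of vertices.
\end{definition}

The two conditions hold for the usual objectives, including that of masking games.

\begin{lemma}\label{lem:objectives}
Suppose that exit $(i,j)$ pays $x_{ij}$, and any other terminal vertex pays a constant in $[0,1]$. Then (G1) and (G2) hold in each of these cases:
(a)~non-negative total rewards with a fair Refuter, in a game that stops under fairness;
(b)~non-terminating plays pay $0$ or $1$ according to a parity condition;
(c)~arbitrary real total rewards on an acyclic graph.
\end{lemma}

\begin{example}\label{ex:cell}
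In the memory cell of~\cite{source}, a clock tick of the nominal model has two outcomes: a refresh is due, or it is not. Suppose that the implementation distinguishes many fault patterns, so that its tick has $n$ outcomes. The obvious gadget has one probabilistic vertex for each extreme coupling. If both distributions are uniform and $n$ is even, every set of $n/2$ outcomes gives an extreme coupling. This gadget then has at least $\binom{n}{n/2}$ vertices.
\end{example}

\subsection{Exactness is necessary.}

One might hope that only special vectors $x$ arise in masking games, and that a gadget could exploit this. That is not so.

\begin{proposition}\label{prop:context}
For all $\mu,\mu'$ and $x\in Q$ there is an almost-sure failing masking game that starts with the choice of a coupling of $\mu$ and $\mu'$, never returns to this choice, and in which each pair $(i,j)$ has value $x_{ij}$.
\end{proposition}

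Consequently, a gadget that depends only on $(\mu,\mu')$ and preserves the value of all almost-sure failing masking games must be exact. Let $S(m,n)$ be the size of a smallest exact gadget, maximized over all distributions with supports of sizes $m$ and $n$. Our main result determines it up to a polynomial.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $2\le m\le n$,
\[
\binom{m+n}{m}^{c}\;\le\;S(m,n)\;\le\;C\binom{m+n}{m}^{8}.
\]
\end{theorem}

\section{Gadgets from Binary Expansions}\label{sec:upper}

We label every Verifier vertex with a type. At a vertex of type $b$, the Verifier chooses a way of writing $b$ as a positive combination of other types. One summand is then drawn with probability proportional to its mass. Exit $(i,j)$ has type $\partial\delta_{ij}$. In an acyclic gadget of this form, every strategy produces a coupling. The task is to produce all extreme couplings while using few types.

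Suppose first that, after scaling, the type $b$ is integral. An extreme matrix $w$ of type $b$ is then integral too, and we can write $w=2\lfloor w/2\rfloor+z$ with a $0/1$ matrix $z$. The type of $\lfloor w/2^k\rfloor$ differs from $\lfloor b/2^k\rfloor$ by a vector of \emph{carries}. Since $w$ lives on a forest, the row carries add up to less than $n$ and the column carries to less than $m$. So there are at most $B^2$ carry vectors, however many extreme couplings there are.

\begin{example}
Take $b=((5,6),(3,4,4))$ and
\[
w=\begin{pmatrix}3&2&0\\0&2&4\end{pmatrix}
=2\begin{pmatrix}1&1&0\\0&1&2\end{pmatrix}+\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix}.
\]
The Verifier announces only the types of the two matrices on the right. With probability $10/11$ the play continues at type $((2,3),(1,2,2))$, and with probability $1/11$ it leaves through exit $(1,1)$. At the next level she announces the type $((0,1),(0,0,1))$ of $\lfloor w/4\rfloor$. It falls short of $\lfloor b/4\rfloor$ by the carries $((1,0),(0,1,0))$.
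\end{example}

Real probabilities have infinitely many digits. We avoid them by first writing $(\mu,\mu')$ as a positive combination of at most $N$ integer types with $O(N\log N)$ digits each.

\begin{theorem}\label{thm:upper}
For all $\mu,\mu'$ there is an acyclic gadget, without Refuter vertices or rewards, whose strategies yield precisely the exit distributions in $\Coup$. It has $O(N^4B^4)$ vertices and edges. If the probabilities are rational with common denominator $D$, such a gadget of size polynomial in $B$ and $\log D$ can be built in time polynomial in $B$ and $\log D$.
\end{theorem}

The gadget is exact, and it does not interfere with fairness. In Example~\ref{ex:cell} it has polynomial size, whatever the probabilities are.

\begin{corollary}\label{cor:game}
Replacing every choice of a coupling in an almost-sure failing masking game by a gadget from Theorem~\ref{thm:upper} gives a finite game that stops under fairness and has the same value. If the distributions of the nominal model have supports of bounded size, this game has size polynomial in the two models.
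\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The gadgets above are of a very special form. A general gadget may loop, and it may use the Refuter to punish a Verifier who deviates from the marginals. We show first that a fixed type can nevertheless be attached to each of its vertices.

The reason is an invariance of $K$. Adding $p_i+p'_j$ to every payoff $x_{ij}$ changes the value of all couplings by the same amount. We choose such a shift to be generic, and much larger than the differences that determine the best coupling. The shift then dictates the marginals of optimal play from every vertex, while the small differences can still select any extreme coupling.

\begin{lemma}[Rigidity]\label{lem:rigid}
In an exact gadget one can assign a pair of vectors $b_u=(\alpha_u,\beta_u)$ to each vertex $u$ so that the following holds. For every extreme coupling $w$ there is a profile $\chi_w$ with
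\[
\nu^{\chi_w}_{v_0}=w\qquad\text{and}\qquad \partial\nu^{\chi_w}_u=b_u\ \text{ for all }u.
\]
\end{lemma}

The point is that $b_u$ does not depend on $w$. A first consequence is that an opponent is of no use.

\begin{theorem}\label{thm:oneplayer}
Every exact gadget has a subgraph that is still exact when all its choices are given to the Verifier, all rewards are erased, and plays that never exit pay $0$.
\end{theorem}

Now consider couplings that send each column $j$ to a single row $\varphi(j)$. If such a coupling uses the vertex $u$, then $\varphi$ must map $\beta_u$ onto $\alpha_u$. These are $m$ equations, and a random $\varphi$ rarely satisfies them unless $\beta_u$ is constant on most columns. On the other hand, a Markov chain cannot connect the uniform vector at the entry to the unit vectors at the exits using only steps that respect a common majority of columns. This remains true for chains with cycles, and it gives the following bounds.

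\begin{theorem}\label{thm:lower}
Let $m\le n$ and $q=\lfloor n/m\rfloor$. Let $\mu'$ be uniform on $n$ columns, and let $\mu$ give mass $q/n$ to each of the first $m-1$ rows and the remaining mass to the last row.
\begin{enumerate}
\item If $m\ge8$, every exact gadget has at least $(1+q/8)^{(\lfloor m/4\rfloor-1)/2}$ probabilistic vertices.
\item If $m=n\ge3$, every exact gadget has at least $\binom{n}{\lfloor n/2\rfloor}$ probabilistic vertices, and there is one with $n2^{n-1}$.
\end{enumerate}
\end{theorem}

The two bounds in part~2 differ by a factor $O(n^{3/2})$. The probabilistic vertices counted here may have any number of successors.

\section{Deciding versus Quantifying}\label{sec:boolean}

To decide masking simulation, one only needs to know whether some coupling is supported in a relation $R\subseteq I\times J$. This holds iff $K(x)=1$ for the indicator vector $x$ of $R$. For that task, and for approximating $K$, the exponent of $n$ need not grow with $m$.

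\begin{proposition}\label{prop:boolean}
Let $m\le n$ and $0<\varepsilon\le1$. For all $\mu,\mu'$ there are:
\begin{enumerate}
\item an acyclic gadget of size $2^mn^{O(1)}$ such that, for $x\in\{0,1\}^{I\times J}$, we have $\val_{v_0}(x)=1$ iff $K(x)=1$;
\item an acyclic gadget with signed rewards, of size $O((\lceil1/\varepsilon\rceil+1)^m\,mn)$, such that $K(x)\le\val_{v_0}(x)\le K(x)+\varepsilon$ for $x\in[0,1]^{I\times J}$.
\end{enumerate}
\end{proposition}

Take $m=\lceil\log_2n\rceil$ and a fixed $\varepsilon$. Both gadgets then have polynomial size, whereas Theorem~\ref{thm:lower} gives distributions whose exact gadgets have size $n^{\Omega(\log n)}$. In this sense, quantifying masking is harder than deciding it. It also follows that Theorem~\ref{thm:main} cannot be deduced from a lower bound for the Boolean problem, or for approximation within a constant, on the same distributions.

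\section{Related Work}

The games for bisimilarity distances in~\cite{bacci,vBW} list the extreme couplings. Theorem~\ref{thm:upper} applies to them as well, because it reproduces the polytope itself and so works for a minimizing player too. The Boolean games of~\cite{DLT,FJKW} let the players choose sets of states. Part~1 of Proposition~\ref{prop:boolean} uses the same idea on the smaller support only, and part~2 is a discretized dual of the transportation problem.

The closest lower bounds concern circuits for the assignment problem. Jerrum and Snir~\cite{JS} proved a tight exponential bound for $(\max,+)$ circuits. Hertrich and Stargalla~\cite{HS} recently proved a $2^{\Omega(n)}$ bound when multiplication by positive scalars is allowed. Their circuits are essentially our acyclic one-player gadgets for $m=n$. Our counting of balanced vertices follows this tradition, and Lemma~\ref{lem:rigid} plays the role of the homogenization step in such proofs. We add the second player, cycles and unequal supports. The second player is a real obstacle: for spanning trees, allowing both $\min$ and $\max$ gates shortens circuits exponentially~\cite{JSei}. Monotone Boolean circuits for perfect matching need size $2^{n^{\Omega(1)}}$~\cite{CGRSS}, but as Sec.~\ref{sec:boolean} shows, Boolean bounds cannot give the growth $n^{\Omega(m)}$ for small $m$.

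The construction also has known ancestors. Processing capacities bit by bit goes back to Edmonds and Karp~\cite{EK}, and Beimel and Weinreb~\cite{BW} track carries to build monotone circuits for weighted threshold functions. Our passage from real to small integer data uses the linearity of a polytope in its right-hand side within a cone~\cite{McM}, for the same purpose as the rounding of Frank and Tardos~\cite{FT}. Finally, our lower bounds are compatible with the recent polynomial-time algorithms for stochastic games; see~\cite{ACIT} and the references there.

\section{Conclusions and Future Work}

We determined, up to a polynomial, the worst-case cost of replacing the choice of a coupling by an exact turn-based gadget. When the nominal distributions have bounded support, the symbolic representation of masking games can be traded for an ordinary game of polynomial size. When both supports grow, no scheme of exact gadgets achieves this, so the symbolic representation is more succinct in an essential way.

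Several questions remain. The exponents in Theorem~\ref{thm:main} are far apart, and we have not implemented the construction. Our lower bound is a worst-case bound, and it would be useful to describe the smallest gadget for a given pair of distributions. We also do not treat gadgets with simultaneous moves, or the weak masking simulation proposed in~\cite{source}, where the Verifier would choose internal steps together with the coupling.

\appendix
\section{Proofs of Properties}

\proofof{Lemma~\ref{lem:objectives}}
Replacing $x$ by $x'$ changes the payoff of each play by at most $\|x-x'\|_\infty$, and it does not change the admissible strategies. This gives (G1).

For (G2), take pure memoryless strategies that are optimal from all vertices. In case~(a) they exist by (F1), if terminal payoffs are treated as final rewards. In case~(b) they exist by (F2), if a terminal payoff $t$ is treated as a move to a winning sink with probability $t$ and to a losing sink otherwise. In case~(c) they exist by backward induction. Let $c^\chi_u$ be the expected payoff from $u$ under $\chi$ when all exits pay $0$. If this is infinite, then $\chi$ is not one of the optimal profiles, and we put $c^\chi_u=0$. \done

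\proofof{Proposition~\ref{prop:context}}
The nominal model has an initial state, the states $i\in I$, and states $g_0,g_1$. The implementation has an initial state, the states $j\in J$, and states $g'_0,g'_1,z$. The two initial states have a single transition, with a common label, to $\mu$ and $\mu'$ respectively. The remaining transitions are as follows.
\begin{itemize}
\item For each $k\in I$ there is an action $a_k$. Under it, state $i$ moves to $g_1$ with probability $1$ if $i=k$, and with probability $1/2$ if $i\ne k$. Otherwise it moves to $g_0$.
\item Under $a_k$, state $j$ moves to $g'_1$ with probability $x_{kj}$, and otherwise to $g'_0$.
\item For $h\in\{0,1\}$, both $g_h$ and $g'_h$ have a self-loop labelled $e_h$.
\item Each $g'_h$ has a fault $F$ that leads to $z$. The state $z$ has only a self-loop, with a non-fault label that no nominal transition carries.
\end{itemize}
The only milestone is $F$.

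At $(g_h,z)$ every move leads to the error. At $(g_h,g'_h)$ a fair Refuter eventually plays $F$, so this pair has value $1$. At $(g_h,g'_{1-h})$ he causes the error at once by playing $e_h$, so this pair has value $0$. No other cycles are reachable, and hence the game is almost-sure failing.

At $(i,j)$ the Refuter chooses $k$, and the Verifier maximizes the probability that the two indices $h$ agree. This maximum is $x_{ij}$ if $k=i$, and $1/2+x_{kj}$ if $k\ne i$. Since $x\in Q$, the minimum over $k$ is $x_{ij}$. \done

\proofof{Theorem~\ref{thm:upper}}
By symmetry we may assume $m\le n$.

\emph{Split systems.} A \emph{split} of a type $b$ is an expression $b=\sum_t\lambda_tb_t$ in which the $b_t$ are types and $\lambda_t>0$. Zero summands are always omitted. A \emph{split system} is an acyclic gadget of the following form. Each Verifier vertex has a type, and its successors are probabilistic vertices labelled with splits of that type. The split $b=\sum_t\lambda_tb_t$ moves to a vertex of type $b_t$ with probability $\lambda_t|b_t|/|b|$. The terminal vertices are the exits, and exit $(i,j)$ has type $\partial\delta_{ij}$.

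By induction from the exits, every strategy started at a vertex of type $b$ yields an exit distribution of type $b/|b|$. Say that a matrix $w$ is \emph{produced} at a vertex if some strategy yields $w/|w|$ from there. If matrices $w_t$ of type $b_t$ are produced at the successors of a split, then $\sum_t\lambda_tw_t$ is produced at the split. The exit distributions of randomized strategies form a convex set. It therefore suffices to build a split system whose entry has type $(\mu,\mu')$ and produces every extreme coupling.

\emph{Small integer types.} For $X\subseteq I\cup J$ and $b'=(\alpha,\beta)\in\R^N$, put $s_X(b')=\alpha(X\cap I)-\beta(X\cap J)$. Let $b=(\mu,\mu')$. Consider the cone of all $b'$ such that, for every $X$,
\[
s_X(b)\ge0\ \Rightarrow\ s_X(b')\ge0
\qquad\text{and}\qquad
s_X(b)\le0\ \Rightarrow\ s_X(b')\le0 .
\]
Taking singletons and $X=I\cup J$ shows that its members are non-negative and have equal row and column totals. So they are types, and the cone is pointed. Its defining inequalities have coefficients in $\{0,\pm1\}$. By Cramer's rule, each extreme ray has an integer generator with entries at most $N!$. By Carath\'eodory's theorem, there is a split $b=\sum_t\lambda_tb_t$ into at most $N$ such generators. Fix this split, and fix $L=O(N\log N)$ with $2^L>N!$.

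Let $w$ be an extreme coupling, and extend its support to a spanning tree $T$ of the complete bipartite graph on $I\cup J$. For each type $b'$ there is a unique real matrix supported in $T$ with row and column sums $b'$. Its entry on an edge $(i,j)$ is $s_X(b')$, where $X$ is the component of $T-(i,j)$ that contains $i$. For $b'=b$ this matrix is $w$, so all these entries are non-negative. By the definition of the cone, they are also non-negative for $b'=b_t$. Hence
\[
w=\sum_t\lambda_tw_t ,
\]
where $w_t$ is a non-negative integer matrix of type $b_t$ supported in $T$.

\emph{Digits.} For $0\le k\le L$ let $w_t^k=\lfloor w_t/2^k\rfloor$, taken entrywise, so that $w_t^L=0$. For $k<L$, the matrix $z_t^k=w_t^k-2w_t^{k+1}$ has entries in $\{0,1\}$ and at most $N-1$ ones. Delete its ones one at a time, column by column. We call the matrices obtained in this way, including $z_t^k$ itself, its \emph{tails}.

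Create a \emph{level vertex} labelled $(t,k,\partial w_t^k)$ for each nonzero $w_t^k$. Create a \emph{digit vertex} labelled $(t,k,\partial z)$ for each nonzero tail $z$ of $z_t^k$. Do this for all extreme couplings $w$, and identify vertices of the same kind that have the same label. The entry uses the split $b=\sum_t\lambda_tb_t$, which leads to the level vertices with $k=0$. Level vertices and digit vertices use, respectively, the splits
\[
\partial w_t^k=2\,\partial w_t^{k+1}+\partial z_t^k
\qquad\text{and}\qquad
\partial z=\partial\delta_{ij}+\partial(z-\delta_{ij}),
\]
where $(i,j)$ is the next entry deleted from $z$ and the summand $\partial\delta_{ij}$ leads to exit $(i,j)$.

The graph is acyclic, because $k$ increases along level vertices and the mass decreases along digit vertices. Every Verifier vertex has a split. By induction, every tail and every $w_t^k$ is produced at its vertex. Hence every extreme coupling is produced at the entry.

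\emph{Counting.} Fix $t$ and $k$, and let $v$ be a row or a column. The sum of $w_t^k$ at $v$ is a sum of $\deg_T(v)$ floors. So it equals $\lfloor b_t(v)/2^k\rfloor-c(v)$ for an integer $c(v)$ with $0\le c(v)\le\deg_T(v)-1$. The tree has $N-1$ edges, which gives
\[
\sum_{i\in I}c(i)\le n-1,\qquad \sum_{j\in J}c(j)\le m-1 .
\]
Over all $w$, the row sums of $w_t^k$ therefore take at most $\binom{N-1}{m}\le B$ values. The column sums take at most $\binom{N-1}{n}\le B$ values. Thus there are at most $B^2$ level vertices for $(t,k)$, with at most $B^4$ splits in total.

The column sums of $z_t^k$ take at most $B^2$ values. The row sums of a tail are $m$ non-negative integers with total less than $N$. They take at most $\binom{2m+n}{m}\le2^mB\le B^2$ values. The column sums of a tail are determined by its mass and by the column sums of $z_t^k$. So there are at most $B^4$ digit vertices for $(t,k)$. Each has at most $m$ splits, since $j$ is the first column with a positive sum.

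All splits except the first have at most two successors. Summing over $t$ and $k$ gives $O(NLmB^4)=O(N^4B^4)$ vertices and edges.

\emph{Rational data.} Use the single type $b_1=D\cdot(\mu,\mu')$ and $L=\lfloor\log_2D\rfloor+1$. List all labels and splits that the counting above allows, keeping those whose vectors are non-negative with equal totals. Then repeatedly delete Verifier vertices that have no split, and splits that have a missing successor. What remains is a split system that contains the one described above. This takes time polynomial in $B$ and $\log D$. \done

\proofof{Corollary~\ref{cor:game}}
Use a separate copy of the gadget for each Verifier vertex and each matching transition, and discard unreachable vertices. A pure memoryless Verifier strategy in the new game induces a coupling at each copy. It thus induces a pure memoryless strategy in the masking game. Conversely, every choice of extreme couplings is induced in this way. Indeed, an extreme coupling is the unique maximizer of a linear function, and backward induction maximizes that function with a pure memoryless strategy.

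The gadgets are acyclic and contain no Refuter vertices or rewards. Against corresponding Verifier strategies, the Refuter therefore faces the same decision process, up to these intermediate random steps, and the same fairness constraints.

Suppose that the new game did not stop under fairness. By (F1), the Verifier could avoid the error with positive probability against the uniformly random Refuter. This is a finite Markov decision process, so she could do it with a pure memoryless strategy. The induced strategy would contradict the assumption that the masking game is almost-sure failing.

By (F1), the value of the new game is attained by a pure memoryless strategy, so it is at most the value of the masking game. It is also at least the value of the masking game restricted to extreme couplings. The two bounds agree by (F3). Finally, there are polynomially many copies, and $B$ is polynomial when one support is bounded. \done

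\proofof{Lemma~\ref{lem:rigid}}
Let $\mathcal L$ be the finite set of affine functions $\ell^\chi_u(x)=c^\chi_u+\ip{\nu^\chi_u}{x}$, for all vertices $u$ and profiles $\chi$. Let $\Lambda$ be the linear space of matrices of the form $y_{ij}=p_i+p'_j$. Two observations will be used.
\begin{itemize}
\item If $y\in\Lambda$, then $\ip{w}{y}$ is the same for all couplings $w$.
\item If $c+\ip{\nu}{\cdot}$ and $c'+\ip{\nu'}{\cdot}$ agree on $\Lambda$, then $\partial\nu=\partial\nu'$.
\end{itemize}

The set $\Lambda\cap Q$ is nonempty and open in $\Lambda$. By avoiding finitely many proper affine subspaces of $\Lambda$, choose $y\in\Lambda\cap Q$ such that any two members of $\mathcal L$ that agree at $y$ agree on all of $\Lambda$.

For each $u$, condition (G2) gives a profile $\chi$ with $\ell_u^\chi(y)=\val_u(y)$. Put $b_u=\partial\nu^\chi_u$. By the choice of $y$, every profile with this property gives the same $b_u$. By (G1) and the finiteness of $\mathcal L$, there is an open neighbourhood $U\subseteq Q$ of $y$ such that, for all $u$, $\chi$ and $x\in U$,
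\begin{equation}\label{eq:local}
\ell^\chi_u(x)=\val_u(x)\ \Longrightarrow\ \ell^\chi_u(y)=\val_u(y).
\end{equation}

Now let $w$ be an extreme coupling. The vectors $z$ for which $w$ is the unique maximizer of $\ip{\cdot}{z}$ over $\Coup$ form a nonempty open cone. By the first observation, $K(y+z)=\ip{w}{y+z}$ for these $z$. So $K=\ip{w}{\cdot}$ on a nonempty open subset of $U$. Choose $x$ in this subset at which no member of $\mathcal L$, other than possibly $\ip{w}{\cdot}$ itself, takes the value $\ip{w}{x}$.

Let $\chi_w$ be the profile that (G2) gives for $x$. By exactness, $\ell^{\chi_w}_{v_0}(x)=\ip{w}{x}$. Hence $\ell^{\chi_w}_{v_0}=\ip{w}{\cdot}$, that is, $\nu^{\chi_w}_{v_0}=w$. By \eqref{eq:local}, $\partial\nu^{\chi_w}_u=b_u$ for every $u$. \done

\proofof{Theorem~\ref{thm:oneplayer}}
Keep the vertices and edges that are reachable from $v_0$ in the chain of some $\chi_w$. Each of these chains reaches an exit almost surely, because $|w|=1$. By Lemma~\ref{lem:rigid}, $b_u=b_{u'}$ along every retained edge of a player. At a retained probabilistic vertex, $b_u$ is the expectation of $b_{u'}$ over the successors.

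Under any strategy in the subgraph, the vector $b$ at the current vertex is thus a non-negative martingale. So the exit probabilities $\nu$ satisfy $\partial\nu\le b_{v_0}=(\mu,\mu')$. The missing row mass equals the missing column mass, and therefore $\nu$ can be increased to a coupling. This gives $\ip{\nu}{x}\le K(x)$ for $x\in Q$. Equality is attained by $\chi_w$ for an optimal extreme coupling $w$. \done

\proofof{Theorem~\ref{thm:lower}}
Fix an exact gadget and the vectors $b_u=(\alpha_u,\beta_u)$ of Lemma~\ref{lem:rigid}. Let $\Phi$ be the set of maps $\varphi:J\to I$ with $|\varphi^{-1}(i)|=n\mu(i)$ for all $i$. For $\varphi\in\Phi$, the matrix $w_\varphi=\frac1n\sum_j\delta_{\varphi(j)j}$ is a coupling. It is extreme, since no other coupling is supported in the graph of $\varphi$. Write $\chi_\varphi$ for its profile. We say that $\varphi$ \emph{uses} $u$ if $u$ is reachable from $v_0$ in the chain of $\chi_\varphi$.

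If $\varphi$ uses $u$, then the chain almost surely reaches an exit from $u$. Moreover, it only reaches exits in the support of $w_\varphi$. Since $\partial\nu^{\chi_\varphi}_u=b_u$, we get
\begin{equation}\label{eq:push}
\sum_{j\in\varphi^{-1}(i)}\beta_u(j)=\alpha_u(i)\qquad\text{for all }i\in I .
\end{equation}

For a probabilistic vertex $u$, call two columns $j,j'$ \emph{$u$-equivalent} if $\beta_{u'}(j)=\beta_{u'}(j')$ for every successor $u'$ of $u$. Call $u$ \emph{balanced} if every class has at most $n/2$ columns. This notion does not depend on $\varphi$.

\emph{Every $\varphi\in\Phi$ uses a balanced vertex.} Suppose that $\varphi$ uses none. When $\beta_u$ takes one value on more than $n/2$ columns, denote that value by $h(u)$. We check that $h$ is defined at all vertices used by $\varphi$, and that it is harmonic for the chain of $\chi_\varphi$.
\begin{itemize}
\item At an exit, $\beta_u$ is a unit vector. As $n\ge3$, we have $h(u)=0$.
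\item At a probabilistic vertex $u$ there is a class with more than $n/2$ columns. Every $\beta_{u'}$ is constant on it, and so is their average $\beta_u$. Thus $h$ is defined at $u$ and at its successors, and $h(u)$ is the expectation of $h(u')$.
\item At a vertex of a player, $\beta_u=\beta_{u'}$ for the successor $u'$ chosen by $\chi_\varphi$. Following these choices leads to an exit or a probabilistic vertex, because the chain exits almost surely. So $h(u)$ is defined and equals $h(u')$.
\end{itemize}
A harmonic function on a finite absorbing chain that vanishes at the absorbing states is zero. Hence $h(v_0)=0$. But $\beta_{v_0}=\mu'$ gives $h(v_0)=1/n$, a contradiction.

Now draw $\varphi$ uniformly from $\Phi$. If each balanced vertex is used with probability at most $\rho$, then there are at least $1/\rho$ balanced vertices. It remains to bound $\rho$.

Fix a balanced vertex $u$. Let $f:J\to\R$ be a generic linear combination of the vectors $\beta_{u'}$ over the successors $u'$ of $u$. The level sets of $f$ are then the classes of $u$-equivalence. Let $a:I\to\R$ be the same combination of the vectors $\alpha_{u'}$. If $\varphi$ uses $u$, it uses all successors of $u$, and \eqref{eq:push} gives
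\begin{equation}\label{eq:sums}
\sum_{j\in\varphi^{-1}(i)}f(j)=a(i)\qquad\text{for all }i\in I .
\end{equation}

\emph{Part 1.} Let $k=\lfloor m/4\rfloor-1$. Reveal the sets $\varphi^{-1}(1),\dots,\varphi^{-1}(k)$ in this order. Given the earlier ones, $\varphi^{-1}(i)$ is a uniform $q$-subset of the remaining columns. Generate it as follows. Draw $q$ pairs from the remaining columns, one column at a time and without replacement. Then select one column from each pair by an independent fair coin.

When the second column of a pair is drawn, fewer than $(k+1)q\le n/4$ columns are unavailable. At least $n/2$ columns differ in $f$-value from the first column of the pair. So, whatever has happened before, the pair has two different values with probability at least $1/4$.

Let $Z$ be the number of pairs with two different values. Given the pairs, the left side of \eqref{eq:sums} is a constant plus a sum of $Z$ nonzero reals with independent uniform signs. By Erd\H{o}s's theorem~\cite{Erdos}, such a sum takes any given value with probability at most
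\[
\binom{Z}{\lfloor Z/2\rfloor}2^{-Z}\le(1+Z)^{-1/2}.
\]
For $t\in[0,1]$ we have $\mathbb E[(1-t)^Z]\le(1-t/4)^q\le e^{-qt/4}$. Therefore
\[
\mathbb E\Big[\frac1{1+Z}\Big]=\int_0^1\mathbb E[(1-t)^Z]\,dt\le\frac{1-e^{-q/4}}{q/4}\le\frac1{1+q/8}.
\]
By Jensen's inequality, row $i$ satisfies \eqref{eq:sums} with conditional probability at most $(1+q/8)^{-1/2}$. Multiplying over the $k$ rows shows that we may take $\rho=(1+q/8)^{-k/2}$.

\emph{Part 2.} Here $\varphi$ is a bijection, and \eqref{eq:sums} says that $f=a\circ\varphi$. If the level sets of $f$ have sizes $n_1,n_2,\dots$, at most $\prod_sn_s!$ bijections satisfy this. The sizes sum to $n$, and each is at most $n/2$. By the log-convexity of the factorial, $\prod_sn_s!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!$. So we may take $\rho=1/\binom{n}{\lfloor n/2\rfloor}$.

The upper bound is the usual dynamic program over subsets~\cite{HK}. Take a Verifier vertex for each nonempty $Y\subseteq J$, with entry $J$. At $Y$ the Verifier picks $j\in Y$. With probability $1/|Y|$ the play leaves through exit $(|Y|,j)$, and otherwise it moves to $Y\setminus\{j\}$. Every strategy yields a coupling, and every $w_\varphi$ is obtained. By Birkhoff's theorem, these are all the extreme couplings. The gadget has $\sum_Y|Y|=n2^{n-1}$ probabilistic vertices. \done

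\proofof{Theorem~\ref{thm:main}}
The upper bound follows from Theorem~\ref{thm:upper}, since $N\le B$.

If $2\le m\le7$, every gadget has $mn$ exits, and $B\le(m+n)^m\le(mn)^7$. If $m\ge8$, apply part~1 of Theorem~\ref{thm:lower}. We have $\lfloor m/4\rfloor-1\ge m/11$ and $B\le(eN/m)^m\le(e(q+2))^m$. The ratio $\log(1+q/8)/\log(e(q+2))$ is positive for all $q\ge1$ and tends to $1$, so it is bounded below by a positive constant. Hence $S(m,n)\ge B^c$ for an absolute constant $c>0$. \done

\proofof{Proposition~\ref{prop:boolean}}
\emph{Part 1.} The Refuter chooses a nonempty set $X\subseteq I$. The play then enters the gadget of Theorem~\ref{thm:upper} for the distributions $(\mu(X),1-\mu(X))$ and $\mu'$, where the second row is omitted if $X=I$. This gadget has size $n^{O(1)}$. At its exit in the first row and column $j$, the Verifier chooses $i\in X$ and moves to exit $(i,j)$. Its exits in the second row pay $1$.

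Let $x$ be the indicator of $R$, and let $R(X)$ be the set of columns related to some row of $X$. The value after the choice of $X$ is $1$ iff the mass $\mu(X)$ can be coupled entirely with $R(X)$. This means $\mu(X)\le\mu'(R(X))$. By the max-flow min-cut theorem, this holds for all $X$ iff some coupling is supported in $R$.

\emph{Part 2.} By linear programming duality,
\[
K(x)=\min_{p\in\R^I}\Big(\ip{\mu}{p}+\sum_j\mu'(j)\max_i\,(x_{ij}-p_i)\Big).
\]
Adding a constant to $p$ does not change the objective, so we may assume $\min_ip_i=0$. For $x\in[0,1]^{I\times J}$, truncating $p$ at $1$ then does not increase the objective. Rounding $p$ up to multiples of $1/\lceil1/\varepsilon\rceil$ increases it by at most $\varepsilon$.

In the gadget, the Refuter chooses $p\in[0,1]^I$ on this grid. A column $j$ is drawn from $\mu'$, and the Verifier chooses a row $i$. The play earns the reward $\ip{\mu}{p}-p_i$ and leaves through exit $(i,j)$. The value is the minimum of the objective over the grid, which lies between $K(x)$ and $K(x)+\varepsilon$. \done

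\end{document}
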